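# Generic Identification of Memory from Three Incommensurate Times in Generalized Langevin Equations with Bounded Coefficients under Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the velocity history is needed to identify the memory kernel of a one-dimensional generalized Langevin equation on $[0,T]$ with bounded force, bounded Brownian amplitude, and additive symmetric $\alpha$-stable jumps. Let $0<a<b\le T/2$ with $a/b$ irrational. Within an explicit open dense class of continuous kernels, the joint law of $v_T,v_{T-a},v_{T-b}$ determines the kernel on all of $[0,T]$, even when the force, amplitude, and stable parameters are unknown. If the stable parameters are known and $a/b$ is not a Liouville number, independent runs give a polynomial rate on compact, uniformly Lipschitz subsets of this class. We prove corresponding lower bounds for zero force and constant amplitude. Two times do not suffice. Neither do all the times of a uniform grid, even together with history-conditioned increment ensembles. Liouville ratios admit no polynomial minimax rate. Without jumps, generic identification fails even from the whole path on a terminal window shorter than $T/2$.

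**AMS subject classifications:** 45D05, 60G52, 62G05, 65R32.

**Key words:** generalized Langevin equation; memory kernel; identifiability; stable spectral measure; minimax lower bounds.

## 1 Introduction

In a generalized Langevin equation (GLE), the drift depends on the past velocity through a memory kernel. Yang, Gao, and Chen [1] recover this kernel under Brownian and stable forcing from increment ensembles that share a complete reference history. They match the history because conditioning on the present velocity alone mixes different memory forces. Their data cover a uniform grid on the whole observation interval, their error bound contains discretization terms that do not decrease with the ensemble size, and their experiments lose accuracy when histories are matched imperfectly. This raises two questions: how little of the history is enough, and whether the error floor can be removed.

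Existing nonparametric results use many observation times. Correlation methods for GLEs require correlation functions over a range of lags [2]. The kernel of a stable moving average is determined, up to sign and translation, by the family of all its finite-dimensional distributions [3, 4]. Kampf, Shevchenko, and Spodarev [5] estimate positive definite kernels from high-frequency data on a growing interval. They also note that fixed-step samples cannot identify a kernel supported in one sampling cell. The closest work with a fixed number of times is that of Ljungdahl and Podolskij [6]. They treat finitely many parameters, assume that one multivariate marginal identifies them, and verify this in examples. To our knowledge, identification of a nonparametric class of kernels from a single three-dimensional marginal is new.

Our starting point is the standard description of the spectral measure of a stable integral [7], which for a moving average is carried by normalized segments of the kernel (see, e.g., [8]). For three times these segments trace a curve in the projective plane. The curve resembles a delay embedding [9], and our genericity argument uses the dimension count of [10]. Here, however, the curve can cross itself, and its time parametrization is not observed. We recover the parametrization from the mass along the curve and a two-period argument of Fine–Wilf type [11]. The main contributions are as follows.

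- For bounded force and amplitude and nonzero stable forcing, the law of $(v_T,v_{T-a},v_{T-b})$ identifies the kernel and the stable parameters within an open dense class of kernels, provided that $b\le T/2$ and $a/b$ is irrational (Theorem 3.2). The window $b$ may be arbitrarily short.
- For known stable parameters and non-Liouville $a/b$, we obtain Hölder stability and a polynomial rate on compact, uniformly Lipschitz subsets of that class (Theorem 3.3).
- For zero force and constant amplitude, we show that three times and the arithmetic conditions are necessary, and that for $b<T/2$ neither the jumps nor genericity can be dropped (Section 4). In the same model, the data of [1] with exact increments and step $h$ leave an $L^2$ error of order at least $h^k$ on every ball of $C^k$ kernels, whatever the ensemble size.

Section 2 sets out the model and its spectral measure. Section 3 presents the estimator and the identification results. Section 4 gives examples and lower bounds, and Section 5 concludes. The proofs are in Appendix A.

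## 2 Preliminaries

This section represents the velocity through a relaxation function and isolates the part of its law that does not depend on the force or the Brownian amplitude.

### 2.1 Model formulation

On $[0,T]$ we study the equation of [1],

$$
dv_t=\Big[F(v_t)-\int_0^t\gamma(t-s)v_s\,ds\Big]dt+\sigma(v_t)\,dW_t+\kappa\,dL_t. \tag{2.1}
$$

Here $W$ is a Brownian motion and $L$ is a Lévy process with $\mathbb Ee^{i\xi L_t}=e^{-t|\xi|^\alpha}$, $0<\alpha<2$. Its Lévy measure is $c_\alpha|y|^{-1-\alpha}dy$. Throughout, $\gamma\in C[0,T]$, the functions $F$ and $\sigma$ are bounded and Lipschitz, $\mathbb E|v_0|^3<\infty$, and $v_0,W,L$ are independent. We take $\kappa>0$ unless stated otherwise. These assumptions cover both amplitudes and the forces $0$ and $\sin 2v$ used in [1], but not the force $v-v^3$.

The *additive model* is the case $F=0$, $\sigma\equiv\sigma_0>0$, $v_0\sim\mathcal N(0,1)$, with $\sigma_0,\alpha,\kappa$ fixed and known.

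### 2.2 Memory representation and relaxation function

The relaxation function $r$ solves $r'=-\gamma*r$ with $r(0)=1$, where $*$ denotes convolution on $[0,t]$. Differentiation gives

$$
r''=-\gamma-\gamma*r'. \tag{2.2}
$$

For given $r$, this is a Volterra equation of the second kind for $\gamma$. By Gronwall's inequality and further differentiation, for every integer $k\ge0$ the map $\gamma\mapsto r$ is a bijection from $C^k[0,T]$ onto
$$\{r\in C^{k+2}[0,T]:r(0)=1,\ r'(0)=0\}.$$
Both the map and its inverse are Lipschitz on bounded sets. We may therefore specify a kernel through $r$. We set $r(u)=0$ for $u<0$. Variation of constants gives

$$
v_t=r(t)v_0+\int_0^t r(t-s)\big[F(v_s)\,ds+\sigma(v_s)\,dW_s+\kappa\,dL_s\big]. \tag{2.3}
$$

### 2.3 Spectral measure of three velocities

Fix $0<a<b\le T/2$ and write $(\tau_0,\tau_1,\tau_2)=(0,a,b)$. Define

$$
X=(v_T,v_{T-a},v_{T-b}),\qquad \mathbf r(u)=\big(r(u),r(u-a),r(u-b)\big).
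$$

Let $P$ be the real projective plane. We identify its point $[x]=[x_0:x_1:x_2]$ with the matrix $xx^\top/|x|^2$ and use the Euclidean distance between matrices. Put $z(u)=[\mathbf r(u)]$ wherever $\mathbf r(u)\neq0$. The *spectral measure* $\Gamma$ is the image under $z$ of the measure $\kappa^\alpha|\mathbf r(u)|^\alpha du$ on $[0,T]$. We also put

$$
\Psi(\xi)=\kappa^\alpha\int_0^T|\xi\cdot\mathbf r(u)|^\alpha\,du,\qquad\xi\in\mathbb R^3.
$$

**Proposition 2.1 (Low-frequency moments).**

(i) For $|\xi|=1$ and $0<\varepsilon\le1$,
$$
\Big|\varepsilon^{-\alpha}\,\mathbb E[1-\cos(\varepsilon\,\xi\cdot X)]-\Psi(\xi)\Big|\le C\varepsilon^{\min\{\alpha,\,1-\alpha/2\}}.
$$

(ii) For two models with the same $\alpha$, and every $1$-Lipschitz function $\theta:P\to[-1,1]$,
$$
\Big|\int\theta\,d(\Gamma-\widetilde\Gamma)\Big|\le C\|\Psi-\widetilde\Psi\|_{L^1(S^2)}^{1/5}.
$$

The constants depend only on $\alpha$, $T$, and upper bounds for $\kappa$, $\|\gamma\|_\infty$, $\|F\|_\infty$, $\|\sigma\|_\infty$, and $\mathbb E|v_0|^3$ in the models concerned.

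*Proof.* See Appendix A.

## 3 Proposed method

This section defines a minimum-distance estimator, describes the kernels to which it applies, and states the identification and error bounds.

### 3.1 Observation data and kernel reconstruction

The data are independent copies $X_1,\dots,X_n$ of $X$. Each run thus supplies one increment, the velocity at its start, and one earlier velocity. No history is prepared or matched.

For known $\alpha$ and $\kappa$, put $\varepsilon=n^{-1/(2\alpha)}$. Given a compact class $\mathcal K\subset C[0,T]$, define

$$
\widehat\Psi(\xi)=\frac1{n\varepsilon^\alpha}\sum_{i=1}^n\big[1-\cos(\varepsilon\,\xi\cdot X_i)\big],\qquad
\widehat\gamma\in\operatorname*{arg\,min}_{\gamma\in\mathcal K}\|\widehat\Psi-\Psi_\gamma\|_{L^1(S^2)}. \tag{3.1}
$$

A measurable minimizer exists because $\gamma\mapsto\Psi_\gamma$ is continuous. Neither $F$ nor $\sigma$ enters (3.1).

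### 3.2 Admissible and regular kernels

A kernel is *admissible* if $\mathbf r(u)\ne0$ on $[b,T]$. This holds whenever $r$ has no two zeros at distance $a$. A kernel is *regular* if it satisfies the following conditions, with one-sided derivatives at endpoints.

- **(R1)** All zeros of $r$ in $[0,T]$ are simple.
- **(R2)** For $u\in[b,T]$, the vectors $\mathbf r(u)$ and $\mathbf r'(u)$ are linearly independent.
- **(R3)** If $b\le u<w\le T$ and $z(u)=z(w)$, then $\mathbf r(u),\mathbf r'(u),\mathbf r'(w)$ are linearly independent.
- **(R4)** No $w\in[b,T]$ satisfies both
$$
\int_{w-a}^{T-a}|r|^\alpha=\int_{b-a}^{b}|r|^\alpha\qquad\text{and}\qquad\int_{w-b}^{T-b}|r|^\alpha=\int_0^a|r|^\alpha. \tag{3.2}
$$

Conditions (R2) and (R3) say that $z$ is an immersion of $[b,T]$ whose self-intersections are transversal. Condition (R4) will prevent a second kernel from tracing the same curve backwards. Regular kernels are admissible.

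**Proposition 3.1 (Genericity).** For every $0<a<b\le T/2$ and $0<\alpha<2$, the regular kernels form an open dense subset of $C[0,T]$.

*Proof.* See Appendix A.

### 3.3 Identifiability and error analysis

**Theorem 3.2 (Identification from three times).** Let $0<a<b\le T/2$ with $a/b$ irrational. Consider two models as in Section 2.1, with parameters $(\gamma,\alpha,\kappa)$ and $(\widetilde\gamma,\widetilde\alpha,\widetilde\kappa)$ and $\kappa,\widetilde\kappa>0$. Their forces, Brownian amplitudes, and initial laws may differ. Suppose that $\gamma$ is regular and $\widetilde\gamma$ is admissible. If $X$ has the same law in both models, then
$$\widetilde\alpha=\alpha,\qquad\widetilde\kappa=\kappa,\qquad\widetilde\gamma=\gamma\ \text{ on }[0,T].$$

*Proof.* See Appendix A.

An irrational number $x$ is *non-Liouville* if there are $c,\nu>0$ such that $|qx-p|\ge cq^{-\nu}$ for all integers $p$ and $q\ge1$. Almost every number and every algebraic irrational has this property.

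**Theorem 3.3 (Stability and kernel recovery).** Let $0<a<b\le T/2$ with $a/b$ irrational and non-Liouville, and fix $\alpha$ and $\kappa>0$. Let $\mathcal K$ be a compact subset of $C[0,T]$ consisting of regular kernels with a common Lipschitz constant. There are $C,\vartheta,\beta>0$ such that

$$
\|\gamma-\widetilde\gamma\|_\infty\le C\|\Psi_\gamma-\Psi_{\widetilde\gamma}\|_{L^1(S^2)}^{\vartheta}\qquad(\gamma,\widetilde\gamma\in\mathcal K), \tag{3.3}
$$

and the estimator (3.1) satisfies

$$
\sup_{\gamma\in\mathcal K}\mathbb E\|\widehat\gamma-\gamma\|_\infty\le Cn^{-\beta}. \tag{3.4}
$$

The constant in (3.4) depends on $F,\sigma,v_0$ only through upper bounds for $\|F\|_\infty$, $\|\sigma\|_\infty$, and $\mathbb E|v_0|^3$.

*Proof.* See Appendix A.

The exponent $\beta$ produced by the proof is small, and we do not claim that it is optimal.

## 4 Examples and lower bounds

We first exhibit regular kernels and then test the hypotheses of Section 3. The lower bounds are proved in the additive model, so they also hold for every class of models containing it.

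### 4.1 Representative regular kernels

Suppose that $r>0$ and $(\log r)''<0$ on $[0,T]$. Then $r(u)/r(u-a)$ has a negative derivative on $[b,T]$, which gives (R1)–(R3).

To check (R4), suppose that the second equation in (3.2) holds. The intervals $[0,a]$ and $[w-b,T-b]$ then have equal mass under $r^\alpha du$. Since $T-b>a$, both endpoints of the second interval lie to the right of the corresponding endpoints of the first. The strictly decreasing function $(r(u+b-a)/r(u))^\alpha$ therefore has a smaller integral against $r^\alpha du$ over the second interval. Hence the first equation in (3.2) fails.

For $\gamma(t)=\lambda e^{-\mu t}$ with $\mu>0$ and $0<4\lambda\le\mu^2$, we have $r''+\mu r'+\lambda r=0$, $r>0$, and $rr''-(r')^2=-\lambda e^{-\mu t}$. Every such kernel is thus regular for all $T,a,b,\alpha$ under consideration, and so is every sufficiently small continuous perturbation of it.

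### 4.2 Uniform grids and history-conditioned ensembles

Let $t_0<t_1<\dots$ be the points of $(T-h\mathbb Z)\cap[0,T]$. The *grid data* consist of the reference velocities $v_{t_l}$ and any finite number of replicas for each $t_l<T$. A replica shares the reference path up to $t_l$, continues according to (2.1) with fresh noise, and is recorded at $t_{l+1}$. These are the data of [1, Section 3.1], with exact increments.

**Theorem 4.1 (Error floor on a grid).** Consider the additive model with $\kappa\ge0$. Let $k\ge1$ be an integer and let $\mathcal B$ be an open ball in $C^k[0,T]$. There are $c,h_*>0$ such that, for every $0<h\le h_*$, the ball contains smooth kernels $\gamma_+,\gamma_-$ with
$$\|\gamma_+-\gamma_-\|_{L^2}\ge ch^k$$
under which the grid data have the same joint law, for all ensemble sizes.

*Proof.* See Appendix A.

Every estimator therefore has expected $L^2$ error at least $ch^k/2$ at one of these kernels, even if the entire experiment is repeated independently any number of times.

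**Corollary 4.2.** In the additive model, suppose that the velocity is observed at two fixed times, or at $T,T-a,T-b$ with $a/b$ rational. Then every nonempty open subset of $C[0,T]$ contains two distinct kernels that give the same law to the observations.

*Proof.* If $T$ is not an observation time, the values of $\gamma$ after the last observation are irrelevant. Otherwise the times lie on arbitrarily fine grids $T-h\mathbb Z$. Every nonempty open set contains a $C^1$ ball, so Theorem 4.1 applies. ∎

### 4.3 Nearly commensurate times

**Theorem 4.3 (Liouville ratios).** Consider the additive model and an open ball $\mathcal B$ in $C^1[0,T]$. If $a/b$ is a Liouville number, then for every $\beta>0$,
$$
\limsup_{n\to\infty}\ n^\beta\inf_{\widehat\gamma}\sup_{\gamma\in\mathcal B}\mathbb E\|\widehat\gamma-\gamma\|_{L^2}=\infty,
$$
where the infimum is over all estimators based on $X_1,\dots,X_n$.

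*Proof.* See Appendix A.

The uniform closure of a small $C^1$ ball around a regular $C^1$ kernel satisfies the hypotheses on $\mathcal K$ in Theorem 3.3. On such a ball, a polynomial minimax rate is therefore possible **if and only if** $a/b$ is irrational and non-Liouville.

### 4.4 Brownian forcing and exceptional kernels

**Proposition 4.4 (Whole windows).** Consider the additive model, and let $0<\delta<T/2$.

(i) If $\kappa=0$, every nonempty open subset of $C[0,T]$ contains two distinct smooth kernels for which $(v_t)_{T-\delta\le t\le T}$ has the same law.

(ii) If $\kappa>0$, there are distinct smooth kernels with positive relaxation functions for which $(v_t)_{T-\delta\le t\le T}$ has the same law.

*Proof.* See Appendix A.

For $b<T/2$, part (i) shows that Theorem 3.2 fails without jumps. Part (ii) shows that it fails if both kernels are only assumed to be admissible.

## 5 Conclusions

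For bounded coefficients and nonzero stable forcing, three is the smallest number of observation times whose joint law identifies the memory kernel on an open dense class. A large jump at an unobserved earlier time leaves its trace in the ratios of the final velocities, which makes an arbitrarily short window sufficient. The placement of the times matters: three incommensurate times succeed where an entire uniform grid, with its history-conditioned ensembles, fails. The cost is that many independent runs are required. The optimal rate, unbounded forces, and the removal of admissibility for the second kernel in Theorem 3.2 remain open.

## A Proofs

### Proof of Proposition 2.1

(i) By (2.3), $X=S+N$, where $S=\kappa\int_0^T\mathbf r(T-s)\,dL_s$ has characteristic function $e^{-\Psi}$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|N|^3\le C$. We do not need $S$ and $N$ to be independent. We have
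$$|\cos(x+y)-\cos x|\le|x|^{\alpha/2}|y|+y^2/2,$$
and Hölder's inequality gives
$$\mathbb E\big[|\xi\cdot S|^{\alpha/2}|N|\big]\le\big(\mathbb E|\xi\cdot S|^{3\alpha/4}\big)^{2/3}\big(\mathbb E|N|^3\big)^{1/3}\le C.$$
Hence $\mathbb E\cos(\varepsilon\,\xi\cdot X)=e^{-\varepsilon^\alpha\Psi(\xi)}+O(\varepsilon^{1+\alpha/2})$, which proves (i).

(ii) Let $\Lambda$ be the image of $du\otimes c_\alpha|y|^{-1-\alpha}dy$ under $(u,y)\mapsto\kappa y\,\mathbf r(u)$. Then $\Psi(\xi)=\int(1-\cos\xi\cdot x)\,\Lambda(dx)$. Choose $\chi\in C_c^\infty(1,2)$ with $2c_\alpha\int\chi(y)y^{-1-\alpha}dy=1$. For $\theta\in C^5(P)$, put $\varphi(x)=\chi(|x|)\theta([x])$, so that $\int\varphi\,d\Lambda=\int\theta\,d\Gamma$.

Since $\varphi$ is even and vanishes at $0$, we can write $\varphi(x)=\int\widehat\varphi(\xi)(\cos\xi\cdot x-1)\,d\xi$, with $|\widehat\varphi(\xi)|\le C\|\theta\|_{C^5}(1+|\xi|)^{-5}$. Fubini's theorem gives $\int\theta\,d\Gamma=-\int\widehat\varphi\,\Psi\,d\xi$. As $\Psi$ is homogeneous of degree $\alpha<2$,
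$$\Big|\int\theta\,d(\Gamma-\widetilde\Gamma)\Big|\le C\|\theta\|_{C^5}\|\Psi-\widetilde\Psi\|_{L^1(S^2)}.$$
For $0<\eta\le1$, a function $\theta$ as in (ii) is uniformly within $C\eta$ of a function of $C^5$ norm at most $C\eta^{-4}$. Optimizing over $\eta$ proves (ii). ∎

### Proof of Proposition 3.1

By Section 2.2, we may work with $r$ in the $C^2$ topology.

*Openness.* Conditions (R1), (R2), and (R4) are open by compactness of the intervals. Near a function satisfying (R2), all the curves $z$ are injective on subintervals of $[b,T]$ of a fixed length. Pairs violating (R3) therefore stay away from the diagonal, and a limit of such pairs again violates (R3). Thus regularity is open.

*Density of (R1)–(R3).* Replace $r$ by $r+p$, where $p$ ranges over the $12$-dimensional space of polynomials $u^2q(u)$ with $\deg q\le11$. These polynomials take arbitrary values and first derivatives at any six distinct positive points.

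We use the following dimension count, as in [10]. Suppose that a system of $j$ affine equations in $p$ has rank $j$ and depends in a $C^1$ manner on fewer than $j$ real parameters. Then the set of $p$ solving it for some parameter value is Lebesgue null. Indeed, solving locally for $j$ coordinates of $p$ covers this set by countably many Lipschitz images of sets of dimension less than $12$.

Failure of (R1) means $r(u)=r'(u)=0$ for some $u>0$. This system has rank $2$ and one parameter. Failure of (R2) at $u>b$ means $\cos\omega\,\mathbf r(u)+\sin\omega\,\mathbf r'(u)=0$, which has rank $3$ and two parameters. At $u=b$, the last coordinates of $\mathbf r$ and $\mathbf r'$ are $1$ and $0$, so (R2) holds there as soon as $r'(b)\ne0$.

Given (R2), failure of (R3) means that
$$
r(w-\tau_j)=\lambda_1r(u-\tau_j),\qquad r'(w-\tau_j)=\lambda_2r(u-\tau_j)+\lambda_3r'(u-\tau_j),\qquad j=0,1,2,
$$
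for some values of the five parameters $u<w$ and $\lambda_1,\lambda_2,\lambda_3$. This system has rank $6$, even when some evaluation points coincide. To see this, take a nontrivial linear combination of the equations and let $j$ be the smallest index that occurs. The point $w-\tau_j$ is positive and exceeds every other evaluation point in the combination. Its contribution cannot cancel, so the combination is a nonzero functional of $p$. Hence almost every $p$ gives (R1)–(R3).

*Density of (R4).* Assume (R1)–(R3). Since $T-b>a$, the second equation in (3.2) has a unique solution $w$, and $b<w<T$. If the first equation also holds, multiply $r$ by $1+\eta\chi$, where $\chi\ge0$ is a nonzero smooth function supported in $(\max\{T-b,w-a\},\,T-a)$. As $T-b\ge b$, the second equation and the right side of the first are unchanged. The left side of the first increases. For small $\eta>0$ the resulting kernel is regular. ∎

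### Proof of Theorem 3.2

By Proposition 2.1(i), $\mathbb E[1-\cos(\varepsilon v_T)]\sim\Psi(1,0,0)\,\varepsilon^\alpha$, and $\Psi(1,0,0)>0$. Hence $\widetilde\alpha=\alpha$ and then $\widetilde\Psi=\Psi$. Part (ii) gives $\widetilde\Gamma=\Gamma$. The rest of the proof uses only this equality.

Put $f=\kappa r$ and $g=\widetilde\kappa\,\widetilde r$, and define
$$
R(u)=\int_0^u|f|^\alpha,\qquad\widetilde R(u)=\int_0^u|g|^\alpha,\qquad m=|\kappa\,\mathbf r|^\alpha,\qquad\widetilde m=|\widetilde\kappa\,\widetilde{\mathbf r}|^\alpha.
$$
Let $\ell=\{x_2=0\}\subset P$ and $\theta_j([x])=(|x_j|/|x|)^\alpha$. Then $\theta_j(z(u))\,m(u)=|f(u-\tau_j)|^\alpha$, and similarly for $g$. For $u<b$, both curves lie in $\ell$. On $[b,T]$, both curves are $C^2$ and both weights $m,\widetilde m$ are bounded below by a positive constant.

**Step 1: the second curve cannot stop or change branch.** Let $U=\{u\in[b,T]:g(u-b)\neq0\}$. This set is relatively open and contains $b$. For $u\in U$, the point $\widetilde z(u)$ belongs to $\operatorname{supp}\Gamma\setminus\ell$, and hence to $z([b,T])$.

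Because $z$ is an immersion of a compact interval, every ball of radius $\rho$ disjoint from $\ell$ has $\Gamma$-mass at most $C\rho$. An interval of length $\eta$ adjacent to $u$ is mapped by $\widetilde z$ into the ball of radius $(|\widetilde z'(u)|+o(1))\eta$ about $\widetilde z(u)$. Comparing masses as $\eta\to0$ gives
$$|\widetilde z'(u)|\ge C^{-1}\min_{[b,T]}\widetilde m>0\qquad(u\in U).$$

Take $u_i\to u\in U$ with $u_i\ne u$, and write $\widetilde z(u_i)=z(w_i)$ with $w_i\in[b,T]$. Along a subsequence $w_i\to w$. Then $z(w)=\widetilde z(u)$, and $w_i\neq w$ for large $i$. The two curves have the same secants along these sequences, so
$$
\big(\widetilde z(u),\mathbb R\widetilde z'(u)\big)=\big(z(w),\mathbb Rz'(w)\big)\quad\text{for some }w\in[b,T]. \tag{A.1}
$$
By continuity and compactness, the speed bound and (A.1) extend to $\overline U$.

If $u\in\overline U\setminus U$, then $z(w)\in\ell$, and (R1) shows that $z$ is transversal to $\ell$ at $w$. By (A.1), $\widetilde z$ is transversal to $\ell$ at $u$, which means $g'(u-b)\ne0$. A punctured neighborhood of $u$ in $[b,T]$ therefore lies in $U$. Thus $\overline U$ is open and closed, so $\overline U=[b,T]$. It also follows that $g$ has finitely many zeros in $[0,T-b]$.

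By (R2) and (R3), the map $w\mapsto(z(w),\mathbb Rz'(w))$ is continuous and injective on $[b,T]$. Hence (A.1) defines a continuous map $\phi:[b,T]\to[b,T]$ with $\widetilde z=z\circ\phi$. Since $\widetilde z$ is locally injective, $\phi$ is strictly monotone.

**Step 2: comparison of masses.** Transversal self-intersections are isolated, so $z$ is injective on $[b,T]$ outside a countable set. For an interval $I\subset[b,T]$, the set $\widetilde z(I)\setminus\ell$ therefore has preimage $I$ under $\widetilde z$ and preimage $\phi(I)$ under $z$, up to countable sets. Integrating $\theta_j$ over this set gives
$$
\int_I|g(u-\tau_j)|^\alpha\,du=\int_{\phi(I)}|f(w-\tau_j)|^\alpha\,dw,\qquad j=0,1,2. \tag{A.2}
$$
Integrating $\theta_0$ over $P\setminus\ell$ gives $\int_b^T|g|^\alpha=\int_b^T|f|^\alpha$. Together with (A.2) and (R1), this shows that $\phi$ is onto. Integrating $\theta_0$ and $\theta_1$ over $\ell$, and computing the mass of the point $[1:0:0]$, gives
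$$
\widetilde R(b)=R(b),\qquad\widetilde R(b-a)=R(b-a),\qquad\widetilde R(a)=R(a). \tag{A.3}
$$

Suppose that $\phi$ is decreasing. Then $\phi([b,a+b])=[w,T]$ with $w=\phi(a+b)$. For $I=[b,a+b]$ and $j=1,2$, equations (A.2) and (A.3) give exactly (3.2), contrary to (R4). Hence $\phi$ is increasing and $\phi(b)=b$. Now (A.2) and (A.3) give
$$
\widetilde R(u-\tau_j)=R(\phi(u)-\tau_j),\qquad u\in[b,T],\quad j=0,1,2. \tag{A.4}
$$

**Step 3: the two periods.** The function $R$ is strictly increasing and $\widetilde R(T)=R(T)$. Put $e(u)=R^{-1}(\widetilde R(u))-u$. This function is continuous, $e(0)=0$, and (A.4) gives
$$
e(u)=e(u-a)=e(u-b),\qquad u\in[b,T]. \tag{A.5}
$$
Let $x\in[0,b)$. Since $2b\le T$, we obtain $e(x)=e(x+b)=e(x+b-a)$. If $x\ge a$, one more use of (A.5) shows that this value equals $e(x-a)$. Thus $e$ is invariant on $[0,b)$ under the rotation $x\mapsto x-a\bmod b$. The orbit of $0$ is dense, so $e=0$ on $[0,b]$, and then on $[0,T]$ by (A.5).

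It follows that $|g|=|f|$. Both functions are $C^1$ and positive at $0$, and the zeros of $f$ are simple. Hence $g=f$. Evaluation at $0$ gives $\widetilde\kappa=\kappa$, and (2.2) gives $\widetilde\gamma=\gamma$. ∎

### Proof of Theorem 3.3

We keep the preceding notation, with $\widetilde\kappa=\kappa$, and put $d=\|\Psi_\gamma-\Psi_{\widetilde\gamma}\|_{L^1(S^2)}$. The constants $C$ and $\vartheta>0$ may change from line to line but are uniform over $\mathcal K$. The relaxation functions of $\mathcal K$ form a compact set in $C^2$, and by (2.2) their second derivatives are uniformly Lipschitz. In particular, $|f|+|f'|\ge1/C$ and $|g|+|g'|\ge 1/C$.

By the preceding proof, $\gamma\mapsto\Psi_\gamma$ is injective on the compact set $\mathcal K$, so its inverse is uniformly continuous. It is therefore enough to prove (3.3) for small $d>0$, and we may assume that $\|f-g\|_{C^2}$ is below any fixed threshold. Put $\eta=d^{1/10}$.

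**Step 1: exceptional parameters.** By (R2), there is a fixed $\rho>0$ with the following property. On each subinterval of $[b,T]$ of length at most $4\rho$, some linear functional of norm one has derivative at least $1/C$ along both $z$ and $\widetilde z$.

Let $E$ be the set of $u\in[b,T]$ for which one of the following holds:

- $z(u)$ or $\widetilde z(u)$ is within $\eta$ of $\ell$;
- $|\widetilde z(u)-z(w)|\le\eta$ for some $w\in[b,T]$ with $|w-u|\ge\rho$.

We claim that $E$ has Lebesgue measure at most $C\eta$. In the first case $|f(u-b)|$ or $|g(u-b)|$ is at most $C\eta$, and the claim follows from the lower bounds on $|f|+|f'|$ and $|g|+|g'|$. In the second case, (R3) and compactness give
$$|\lambda\widetilde z'(u)-\mu z'(w)|\ge(|\lambda|+|\mu|)/C\qquad\text{for all }\lambda,\mu\in\mathbb R.$$
Divide $[b,T]^2$ into squares of a small fixed side. By Taylor's formula, two such pairs $(u,w)$ in the same square are within $C\eta$ of each other. This proves the claim.

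**Step 2: an approximate form of (A.4).** Let $|\Gamma|$ and $|\widetilde\Gamma|$ denote the total masses. They are bounded below, and by Proposition 2.1(ii) they differ by at most $C\eta^2$. The same proposition and Kantorovich–Rubinstein duality give a coupling of the normalized spectral measures with mean distance at most $C\eta^2$. By disintegration, it lifts to a probability measure $\Pi$ on $[0,T]^2$ with marginals $\widetilde m(u)\,du/|\widetilde\Gamma|$ and $m(w)\,dw/|\Gamma|$ such that
$$\int|\widetilde z(u)-z(w)|\,d\Pi\le C\eta^2.$$

Call a pair $(u,w)$ *good* if $|\widetilde z(u)-z(w)|\le\eta$ and either $u,w<b$, or $u,w\ge b$ and $|u-w|<\rho$. A pair that is not good either violates the distance bound or has a coordinate in $E$. The marginal densities are bounded, so Markov's inequality and Step 1 show that such pairs have $\Pi$-mass at most $C\eta$. Since $\widetilde m\ge1/C$ on $[b,T]$, the first coordinates of the good pairs in $[b,T]^2$ are $C\eta$-dense in $[b,T]$.

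Fix a good pair $(u,w)\in[b,T]^2$. For any good pair $(u',w')$ with $|u'-u|>C\eta$, the differences $u'-u$ and $w'-w$ have the same sign. This is immediate if $u'<b$ or $|u'-u|\ge2\rho$. Otherwise all four parameters lie in an interval of length $4\rho$. The functional from Step 1 increases along both curves there, and its two increments differ by at most $2\eta$, which gives the assertion.

Now compare the identities
$$
\frac{\widetilde R(u-\tau_j)}{|\widetilde\Gamma|}=\int\mathbf 1_{\{u'\le u\}}\theta_j(\widetilde z(u'))\,d\Pi,\qquad
\frac{R(w-\tau_j)}{|\Gamma|}=\int\mathbf 1_{\{w'\le w\}}\theta_j(z(w'))\,d\Pi.
$$
The indicators agree outside a set of mass $C\eta$, and $\theta_j$ is Hölder continuous. Hence
$$
|\widetilde R(u-\tau_j)-R(w-\tau_j)|\le Cd^\vartheta,\qquad j=0,1,2. \tag{A.6}
$$
Omitting the indicators gives $|\widetilde R(T)-R(T)|\le Cd^\vartheta$.

**Step 3: quantitative rotation.** The bound $|f|+|f'|\ge1/C$ and the Lipschitz continuity of $f'$ imply $R(y)-R(x)\ge(y-x)^{1+\alpha}/C$ for $0\le x<y\le T$. Thus $R^{-1}$ and
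$$e(u)=R^{-1}\big(\min\{\widetilde R(u),R(T)\}\big)-u$$
are uniformly Hölder continuous. By (A.6), $|e(u-\tau_j)-(w-u)|\le Cd^\vartheta$ for every good pair in $[b,T]^2$. Since their first coordinates are $C\eta$-dense, (A.5) holds on all of $[b,T]$ up to an error $Cd^\vartheta$. As before, one step of the rotation $x\mapsto x-a\bmod b$ then changes $e$ by at most $Cd^\vartheta$.

For an integer $N\ge1$, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le N$ and $|qa/b-p|\le1/N$. The non-Liouville condition forces $q\ge(cN)^{1/\nu}$. On the circle, the first $q$ points of the orbit of $0$ approximate all multiples of $b/q$ to within $b/N$. They are therefore $CN^{-1/\nu}$-dense in $[0,b]$, and
$$\sup_{[0,b]}|e|\le C\big(Nd^\vartheta+N^{-\vartheta}\big).$$
Choose $N$ to be a small negative power of $d$, and extend to $[0,T]$ by at most $T/b$ shifts. We obtain $\|e\|_\infty\le Cd^\vartheta$, and hence $\|\widetilde R-R\|_\infty\le Cd^\vartheta$.

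**Step 4: recovery of the kernel.** We use the interpolation inequality $\|y'\|_\infty\le C\|y\|_\infty^\vartheta$, valid when $y'$ is bounded in a Hölder norm. Applied to $\widetilde R-R$, it bounds $|g|^\alpha-|f|^\alpha$, and hence $g^2-f^2$, uniformly by $Cd^\vartheta$. A second application gives $\|gg'-ff'\|_\infty\le Cd^\vartheta$.

Where $fg\ge0$, we have $|f-g|^2\le|f^2-g^2|$. Where $fg<0$, the value $|f|\le\|f-g\|_\infty$ is small. Then $f'$ and $g'$ have the same sign and modulus at least $1/C$, so
$$|f-g|=|f|+|g|\le C|ff'-gg'|.$$
Thus $\|f-g\|_\infty\le Cd^\vartheta$. Two further interpolations give $\|f-g\|_{C^2}\le Cd^\vartheta$, and (3.3) follows from Section 2.2.

**Step 5: sampling error.** Since $(1-\cos x)^2\le2(1-\cos x)$, Proposition 2.1(i) gives $\operatorname{Var}\widehat\Psi(\xi)\le C/(n\varepsilon^\alpha)=Cn^{-1/2}$ on $S^2$. It also bounds the bias by a negative power of $n$. Hence $\mathbb E\|\widehat\Psi-\Psi_\gamma\|_{L^1(S^2)}\le Cn^{-\vartheta}$. By the definition of $\widehat\gamma$,
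$$\|\Psi_{\widehat\gamma}-\Psi_\gamma\|_{L^1(S^2)}\le2\|\widehat\Psi-\Psi_\gamma\|_{L^1(S^2)}.$$
We may take $\vartheta\le1$ in (3.3), and Jensen's inequality then proves (3.4). ∎

### Proof of Theorem 4.1

**Step 1: what the grid data determine.** In the additive model, (2.3) is linear in $Z=\sigma_0W+\kappa L$. A replica is driven by the reference noise followed by a fresh copy. Split the stochastic integrals at the grid points. Every linear combination of the grid data is then the sum of a term $v_0\sum_l\lambda_lr(t_l)$ and finitely many independent terms distributed as
$$\int_IQ(u)\,dZ_u,\qquad Q(u)=\sum_{i\ge0}\xi_i\,r(ih+u),\qquad I=[0,h]\ \text{ or }\ [0,t_0].$$
The coefficients $\lambda_l,\xi_i$ do not depend on $r$. The joint law of the data is thus determined by the values $r(t_l)$ and the integrals $\int_I|Q|^\alpha$ and $\int_IQ^2$.

**Step 2: construction.** By density, choose a polynomial relaxation function $r$ whose kernel lies in $\mathcal B$. Let $D$ be its degree. Let $J$ be one of the intervals $[0.1,0.4]$ and $[0.6,0.9]$ that does not contain $t_0/h$. Fix $2D+2$ nonzero smooth functions with disjoint supports in $J$, and let $\pi_i$ be their $1$-periodic extensions. For $\omega$ in the unit sphere $S^{2D+1}$, define
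$$
\phi_\omega(u)=u+\eta h^{k+3}\sum_i\omega_i\pi_i(u/h),\qquad r_\omega=(\phi_\omega')^{1/\alpha}\,r\circ\phi_\omega.
$$
For small $\eta$ and all $h\le1$, the map $\phi_\omega$ is increasing and $\|r_\omega-r\|_{C^{k+2}}\le C\eta$. Moreover, $\phi_\omega$ commutes with translation by $h$ and is the identity near $h\mathbb Z$ and near every $t_l$. Hence $r_\omega$ is a smooth relaxation function with $r_\omega(t_l)=r(t_l)$. Fix $\eta$, independently of $h$, so that all the corresponding kernels lie in $\mathcal B$.

Replacing $r$ by $r_\omega$ replaces $Q$ by $Q_\omega=(\phi_\omega')^{1/\alpha}Q\circ\phi_\omega$. Since $\phi_\omega(I)=I$, a change of variables gives $\int_I|Q_\omega|^\alpha=\int_I|Q|^\alpha$. The stable terms therefore do not depend on $\omega$.

For the Gaussian terms, apply the Borsuk–Ulam theorem to the continuous map
$$S^{2D+1}\to\mathbb R^{2D+1},\qquad\omega\mapsto\Big(\int_0^h(\phi_\omega')^{2/\alpha}\,\phi_\omega^{\,j}\,du\Big)_{j=0}^{2D}.$$
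It takes the same value at some pair $\pm\omega$. Each $Q^2$ is a polynomial of degree at most $2D$, so $\int_0^hQ_\omega^2=\int_0^hQ_{-\omega}^2$. The same equality holds on $[0,t_0]$, since this interval either contains $hJ$ or is disjoint from it. By Step 1, the kernels $\gamma_\pm$ of $r_{\pm\omega}$ give the same law to the grid data.

**Step 3: separation.** Choose $T_0>0$ with $r\ge1/2$ on $[0,T_0]$, and put $\Delta=r_\omega-r_{-\omega}$. For $u$ in a cell $I_i=[ih,(i+1)h]\subset[0,T_0]$,
$$\int_{ih}^u\big(r_\omega^\alpha-r_{-\omega}^\alpha\big)=\int_{\phi_{-\omega}(u)}^{\phi_\omega(u)}r^\alpha.$$
The right side has modulus at least $ch^{k+3}$ for some $u\in I_i$. Since $\Delta$ vanishes near $ih$, the left side has modulus at most
$$Ch\sup_{I_i}|\Delta|\le Ch^{5/2}\|\Delta''\|_{L^2(I_i)}.$$
Thus $\|\Delta''\|_{L^2(I_i)}\ge ch^{k+1/2}$. Summing squares over the $\lfloor T_0/h\rfloor$ cells gives $\|\Delta''\|_{L^2}\ge ch^k$ for small $h$. Finally, Gronwall's inequality gives $\|\Delta\|_{C^1}\le C\|\gamma_+-\gamma_-\|_{L^1}$, so (2.2) gives $\|\Delta''\|_{L^2}\le C\|\gamma_+-\gamma_-\|_{L^2}$. ∎

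### Proof of Theorem 4.3

The number $b/a$ is also Liouville. Fix $N\ge1$. There are fractions $p/q$ with arbitrarily large $q$ such that $|b/a-p/q|\le q^{-N}$. Put $h=a/q$, $b'=ph$, and $\delta=|b-b'|\le aq^{-N}$. Theorem 4.1 gives $\gamma_\pm\in\mathcal B$ at $L^2$ distance at least $c/q$ under which $X'=(v_T,v_{T-a},v_{T-b'})$ has the same law.

We compare $X$ and $X'$ for a fixed $\gamma\in\mathcal B$. Write $X=G+S$ and $X'=G'+S'$, where $G,G'$ are centered Gaussian and independent of the stable parts $S,S'$. The covariance of $G$ dominates $\sigma_0^2\int_0^T\mathbf r\,\mathbf r^\top du$. This matrix is positive definite, because the three components of $\mathbf r$ start with the value $1$ at the distinct points $0,a,b$. It is uniformly so on $\mathcal B$, which is relatively compact in $C[0,T]$. The covariances of $G$ and $G'$ differ by $O(\delta)$. Conditioning on $L$ therefore gives
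$$
\operatorname{TV}(X,X')\le C\big(\delta+\mathbb E\min\{1,|S-S'|\}\big)\le C\big(\delta+\mathbb E|S-S'|^{\alpha/2}\big).
$$
Only the last coordinate of $S-S'$ can be nonzero. It is symmetric stable, and the $\alpha$-th power of its scale is
$$\kappa^\alpha\int_0^T|r(u-b)-r(u-b')|^\alpha\,du\le C\delta^{\min\{1,\alpha\}}.$$
Hence $\operatorname{TV}(X,X')\le C\delta^\mu$ with $\mu=\min\{1,\alpha\}/2$.

By the triangle inequality, the laws of $X$ under $\gamma_+$ and $\gamma_-$ are within $C_0q^{-N\mu}$ in total variation. For $n=\lfloor q^{N\mu}/(2C_0)\rfloor$, the laws of the two samples are within $1/2$. Le Cam's two-point inequality bounds the minimax risk below by a constant times $1/q$, which is of order $n^{-1/(N\mu)}$. Choosing $N>1/(\beta\mu)$ completes the proof. ∎

### Proof of Proposition 4.4

(i) Choose a polynomial relaxation function $r$, of degree $D$, whose kernel lies in the given open set. Let $p$ be a small multiple of the $(D+1)$-th derivative of a nonzero function in $C_c^\infty(\delta,T-\delta)$. Then $r_\pm=r\pm p$ define distinct kernels in the open set, and $p$ is orthogonal to all polynomials of degree at most $D$.

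The velocity is a centered Gaussian process. For $T-\delta\le t\le t+\tau\le T$, the covariance of $v_t$ and $v_{t+\tau}$ is
$$r(t)r(t+\tau)+\sigma_0^2\int_0^tr_\pm(u)\,r_\pm(u+\tau)\,du.$$
The only part that depends on the sign is $\pm\sigma_0^2\int p(u)[r(u+\tau)+r(u-\tau)]\,du$. It vanishes because the bracket is a polynomial of degree at most $D$ on the support of $p$.

(ii) Let $r(u)=1+p(u-u_0)$ on $[0,T]$, where $p\ge0$ is a nonzero smooth function with small support. Let $u_0$ range over an interval on which $p(\cdot-u_0)$ is supported in $(\delta,T-\delta)$. For lags $s_j\in[0,\delta]$, put $y(u)=\sum_j\xi_jr(u-s_j)$. By (2.3), the law of $\sum_j\xi_jv_{T-s_j}$ is determined by $y(T)$, $\int_0^Ty^2$, and $\int_0^T|y|^\alpha$.

On $[0,\delta]$, the function $y$ does not depend on $u_0$. On $[\delta,T]$, it is the constant $\sum_j\xi_j$ plus the translate by $u_0$ of a fixed function, and this translate is supported in $(\delta,T)$. All three quantities are therefore independent of $u_0$, while different values of $u_0$ give different kernels. ∎
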